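# Variational sets: necessary and sufficient conditions for analytic vector optimization in Hilbert spaces under a Legendre-type assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh, Khanh and Tung used variational sets to obtain higher-order necessary conditions for Q-minimal and Benson-proper solutions, with converses under generalized convexity. We replace the cones in their conditions by the largest possible sets, for arbitrary data. We then characterize both kinds of local solutions by variational sets, with no convexity of the mappings and no constraint qualification. The characterizations concern problems on a Hilbert space with finite-dimensional image spaces and globally subanalytic cones. The mappings are analytic, or are compositions of an analytic map with a multifunction having a compact subanalytic graph. The Hessian associated with each multiplier must be a Legendre operator or have a sufficiently large negative index. In corank one this requirement cannot be weakened.

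**Keywords:** Higher-order variational sets, local Q-minimal solutions, local Benson-proper solutions, Legendre operators, curve selection.

**Mathematics Subject Classifications** 49J53, 90C29, 90C46, 32B20.

## 1. Introduction

Higher-order optimality conditions serve to examine points at which the first two orders are inconclusive. It is natural to ask whether a point passing the tests of all orders must be a solution. We study this question for the variational sets of Khanh and Tuan [2]. Anh, Khanh and Tung [1, Theorems 4.1 and 4.4] stated necessary conditions of every order in terms of these sets, for Benson-proper and Q-minimal solutions. Their sufficient conditions [1, Theorems 4.3 and 4.6] require pseudoconvexity or star-shapedness.

Later work has gone in several directions. Radial sets and derivatives [3] dispense with convexity, but they are global objects which record the whole image of the mapping. Khanh and N.M. Tung [4] proved second-order necessary conditions for Q-minimizers that account for Kawasaki's envelope-like effect [5]. Their sufficient conditions concern the narrower class of firm minimizers. Higher-order multiplier rules under regularity assumptions appear in [6, 7], and finer tangent cones in [8, 9]. Pham [10] characterized local minimality exactly for a continuous semialgebraic function on $\mathbb R^n$. His argument uses the curve selection lemma, which fails in Hilbert spaces even for polynomials (see Example 4.2).

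Our goal is an exact characterization for constrained vector problems with a possibly infinite-dimensional decision space. The main result is Theorem 4.2. Its first part gives the strongest separation condition of the type considered in [1], for arbitrary data. The other parts provide converses under assumption (A) of Section 4 and for globally subanalytic $Q$. Assumption (A) asks for a Hilbert decision space, finite-dimensional image spaces, analytic or composite subanalytic data, and a Legendre-type condition on the Hessians. Solutions need not be isolated, multipliers may be nonunique or abnormal, and equality constraints are allowed. Theorem 4.1 is the counterpart for Benson-proper solutions. For single-valued analytic data satisfying (A), polyhedral cones and a mild qualification, Theorem 4.3 shows that the original conditions of [1] are already sufficient.

The key step is a finite-dimensional reduction, Theorem 3.1. Its closest predecessors are Simon's Lyapunov–Schmidt reduction of a single analytic functional [11] and the use of Morse indices to prove subanalyticity of sub-Riemannian distances by Agrachev and Sarychev [12] and Agrachev and Gauthier [13]. Deriving index estimates by penalization follows Arutyunov [14]. Our problems come with no coercive energy to minimize. The new device is to minimize a nonsmooth norm adapted to the negative subspaces of the Hessians.

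Section 2 collects facts about variational and tangent sets. Section 3 contains the reduction. The optimality conditions, with examples showing their limits, are in Section 4.

Unless more is assumed, $X,Y,Z$ are real normed spaces, $B_X$ is the closed unit ball and $d(\cdot,S)$ is the distance to $S$. As in [1],
$$\operatorname{cone}S=\{\alpha s\mid \alpha\ge0,\ s\in S\},\qquad \operatorname{cone}_+S=\{\alpha s\mid \alpha>0,\ s\in S\},\qquad S(u)=\operatorname{cone}(S+u).$$
The positive polar of a cone $K$ is $K^*$. Analytic means real analytic.

We call a set or function *tame* if it is globally subanalytic, and use the following facts [15, 16].

- **(T1)** Semialgebraic sets are tame. So is the restriction to a compact Euclidean ball of a function analytic near that ball. Sets defined from tame ones by first-order formulas are tame.
- **(T2)** (Curve selection.) If $S$ is tame and $a\in\operatorname{cl}S$, there is a curve $\gamma$, analytic near $0$, with $\gamma(0)=a$ and $\gamma(t)\in S$ for small $t>0$.
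- **(T3)** (Łojasiewicz inequality.) If $\alpha,\beta\ge0$ are continuous tame functions on a compact tame set and $\beta^{-1}(0)\subseteq\alpha^{-1}(0)$, then $\alpha^k\le c\beta$ for some integer $k\ge1$ and some $c>0$.

## 2. Variational sets and tangent sets

For a string of vectors $\mathbf w_m=(w_0,\dots,w_m)$ we write $\mathbf w_m(t)=\sum_{i=0}^m t^iw_i$. Its initial segments are denoted by $\mathbf w_k$, $k<m$.

**Definition 2.1** (See [2]). Let $H$ be a multifunction between normed spaces and $m\ge1$. The variational set $V^m(H,x_0,\mathbf w_{m-1})$ consists of the vectors $w_m$ such that
$$d(\mathbf w_m(t_n),H(x_n))=o(t_n^m)\quad\text{for some } x_n\to x_0,\ t_n\to0^+.$$

We do not insist that $w_0\in H(x_0)$. If $H$ is single-valued and continuous, only $w_0=H(x_0)$ can give a nonempty set.

The next sets are of the type introduced by Hoffmann and Kornstaedt [17].

**Definition 2.2.** Let $S\subseteq Y$.

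(i) $u_m\in T^m(S,\mathbf u_{m-1})$ means that $d(\mathbf u_m(t),S)=o(t^m)$ as $t\to0^+$.

(ii) $u_m\in I^m(S,\mathbf u_{m-1})$ means that $\mathbf u_m(t)+\varepsilon t^mB_Y\subseteq S$ for some $\varepsilon>0$ and all small $t>0$.

For an open cone $Q$, clearly $-Q\subseteq I^1(-Q,0)$. At higher orders we have the following.

**Proposition 2.1** (Comparison with Radial Cones). *Let $Q$ be a nonempty open convex cone and $D$ a closed convex cone with nonempty interior.*

(i) *If $m\ge2$, $u_0=0$, $u_1\in-\operatorname{cl}Q$ and $u_2,\dots,u_{m-1}\in-\operatorname{cone}(\operatorname{cl}Q+u_1)$, then $-\operatorname{int}Q(u_1)\subseteq I^m(-Q,\mathbf u_{m-1})$.*

(ii) *If $v_0=z_0\in-D$ and $v_1,\dots,v_{m-1}\in-D(z_0)$, then $-\operatorname{int}D(z_0)\subseteq I^m(-D,\mathbf v_{m-1})$.*

**Proof.** Let $S$ be nonempty, open and convex, and let $s_0\in\operatorname{cl}S$. The set $O=\operatorname{cone}_+(S-s_0)$ is open, convex and dense in $\operatorname{cone}(\operatorname{cl}S-s_0)$. It is therefore the interior both of this cone and of $\operatorname{cone}(S-s_0)$.

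Let $s_i=\alpha_i(b_i-s_0)$ with $\alpha_i\ge0$ and $b_i\in\operatorname{cl}S$ for $1\le i<k$, and let $s_k\in O$. There is $\alpha_k>0$ such that every $s$ near $s_k$ equals $\alpha_k(b_k-s_0)$ for some $b_k\in S$. Then
$$\mathbf s_{k-1}(t)+t^ks=\Big(1-\sum_{i=1}^k\alpha_it^i\Big)s_0+\sum_{i=1}^k\alpha_it^ib_i\in S$$
for small $t>0$, uniformly in $s$. So $O\subseteq I^k(S,\mathbf s_{k-1})$.

Taking $S=-\operatorname{int}D$ gives (ii). For (i), take $S=-Q$, $k=m-1$, $s_i=u_{i+1}$, and multiply by $t$. □

**Proposition 2.2** (Analytic Arcs). *Let $S\subseteq\mathbb R^N$ be open and tame, and let $u(t)=\sum t^iu_i$ be analytic with $u(t)\in S$ for small $t>0$. Then $u_m\in I^m(S,\mathbf u_{m-1})$ for all large $m$.*

**Proof.** Apply (T3) on a short interval $[0,t_0]$ to $\alpha(t)=t$ and $\beta(t)=\min\{1,d(u(t),\mathbb R^N\setminus S)\}$. We get $\beta(t)\ge t^k/c$. For $m>k$ and small $t>0$, every point of $\mathbf u_m(t)+t^mB_{\mathbb R^N}$ is within $2t^m<t^k/c$ of $u(t)$. □

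## 3. Reduction to finite dimensions

In this section $X$ is a Hilbert space, $U$ is an open neighborhood of $x_0$, and $h:U\to\mathbb R^N$ is analytic. Let $K\subseteq\mathbb R^N$ be a closed convex cone and $a_0\in h(x_0)+K$. Define the corank $q=N-\operatorname{rank}h'(x_0)$ and the compact set of multipliers
$$\Lambda=\{\lambda\in K^*\mid \|\lambda\|=1,\ h'(x_0)^*\lambda=0,\ \langle\lambda,a_0-h(x_0)\rangle=0\}.$$
Let $L_\lambda$ be the Hessian operator of $\langle\lambda,h\rangle$ at $x_0$.

A bounded self-adjoint operator is called *Legendre* if its quadratic form is coercive on some closed subspace of finite codimension. Such operators form an open set in the operator norm.

**Definition 3.1.** The triple $(h,K,a_0)$ satisfies **condition (L)** if, for each $\lambda\in\Lambda$, the operator $L_\lambda$ is Legendre or is negative definite on a $q$-dimensional subspace of $\ker h'(x_0)$.

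The alternative that holds may depend on $\lambda$. The condition is automatic if $\dim X<\infty$.

**Theorem 3.1** (Finite-Dimensional Reduction). *Assume (L). There are constants $r,c>0$, finitely many compact Euclidean balls $P_j$, and maps $\chi_j$ with values in $U$, analytic near $P_j$, such that $\Sigma=\bigcup_j\chi_j(P_j)$ has the following property. If*
$$\|\bar x-x_0\|\le r,\qquad\|a-a_0\|\le r,\qquad a\in h(\bar x)+K,$$
*then some $x'\in\Sigma$ satisfies $a\in h(x')+K$ and $\|x'-x_0\|\le c\|\bar x-x_0\|$.*

**Proof.** We may take $x_0=0$.

*Step 1: an adapted norm.* Fix $M>0$ with $\|L_\lambda\|\le M$ for all unit $\lambda$. The multipliers for which $L_\lambda$ is not Legendre form a compact set. By (L), there are $\delta>0$ and finitely many (possibly no) $q$-dimensional subspaces $E_i\subseteq\ker h'(0)$ such that this set is covered by the open sets
$$O_i=\{\lambda\mid\langle L_\lambda\xi,\xi\rangle<-\delta\text{ for all unit }\xi\in E_i\}.$$
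Thus $\Lambda_0=\Lambda\setminus\bigcup_iO_i$ is compact, and $L_\lambda$ is Legendre for $\lambda\in\Lambda_0$.

Put $X_1=(\ker h'(0))^\perp$, which has dimension $N-q$, and $E=X_1+\sum_iE_i$. Let $\pi$ be the orthogonal projection onto $E^\perp$. Choose $\varepsilon\in(0,1)$ with
$$4M\varepsilon<\delta(1-\varepsilon^2),\tag{1}$$
and set
$$\varphi(x)=\varepsilon\|x\|+\|\pi x\|.$$
For $p=(s,\theta,\lambda)\in\mathbb R^{N+2}$ define
$$\Gamma(x,p)=s(\varepsilon\theta x+\pi x)+(1-s)h'(x)^*\lambda .$$
Consider the compact set
$$\Pi=\{(s,\theta,\lambda)\mid s,\theta\in[0,1],\ \|\lambda\|=1,\text{ and either } s\ge2M(1-s)\text{ or }\lambda\in\Lambda_0\}.$$

For $p\in\Pi$, the operator $\Gamma_x(0,p)=s(\varepsilon\theta I+\pi)+(1-s)L_\lambda$ is Legendre. Indeed, if $s\ge2M(1-s)$, then $s>0$ and its form is at least $\frac s2\|\xi\|^2$ on $E^\perp$. Otherwise $s<1$, and it is the sum of a nonnegative operator and a Legendre operator.

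*Step 2: almost critical points.* For $0<\eta<1$, call $(x,\nu)\in U\times K^*$ *$\eta$-critical* if $\|x\|\le\eta$, $\pi x\ne0$, and
$$\|\nabla\varphi(x)+h'(x)^*\nu\|\le\eta,\qquad|\langle\nu,a_0-h(0)\rangle|\le\eta\|\nu\|,\tag{2}$$
$$\varphi''(x)(\xi,\xi)+\langle\nu,h''(x)(\xi,\xi)\rangle\ge0\quad\text{for all }\xi\in\ker h'(x).\tag{3}$$
Here $\nabla\varphi(x)=\varepsilon x/\|x\|+e$ with $e=\pi x/\|\pi x\|$. Since $\langle\nabla\varphi(x),e\rangle\ge1$, we have $\nu\ne0$. Put
$$p(x,\nu)=(s,\theta,\lambda)=\Big(\frac1{1+\|\pi x\|\|\nu\|},\ \frac{\|\pi x\|}{\|x\|},\ \frac\nu{\|\nu\|}\Big).$$
Then $s\|\pi x\|\nu=(1-s)\lambda$, and so
$$\Gamma(x,p(x,\nu))=s\|\pi x\|\,\big(\nabla\varphi(x)+h'(x)^*\nu\big).\tag{4}$$

We claim that if $(x_n,\nu_n)$ is $\eta_n$-critical, $\eta_n\to0$ and $p(x_n,\nu_n)=(s_n,\theta_n,\lambda_n)\to(s,\theta,\lambda)$, then $(s,\theta,\lambda)\in\Pi$.

Suppose not. Then $s<2M(1-s)$, so $s<1$. Passing to the limit in (2) and (4) gives $\lambda\in\Lambda$. As $\lambda\notin\Lambda_0$, it belongs to some $O_i$.

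Let $e_n=\pi x_n/\|\pi x_n\|$. The orthogonal sum $E_i\oplus X_1\oplus\mathbb Re_n$ has dimension $N+1$. It therefore contains a unit vector
$$\xi_n=\xi_n^0+\xi_n^1+\tau_ne_n\in\ker h'(x_n),\qquad \xi_n^0\in E_i,\ \xi_n^1\in X_1.$$
Both $\xi_n^0$ and $e_n$ lie in $\ker h'(0)$. Hence $h'(0)\xi_n^1=(h'(0)-h'(x_n))\xi_n\to0$, and so $\xi_n^1\to0$. Testing the first inequality of (2) on $\xi_n$ yields $|\tau_n|\le\varepsilon+\eta_n$. Thus
$$\|\xi_n-\xi_n^0\|\le\varepsilon+o(1),\qquad \|\xi_n^0\|^2\ge1-\varepsilon^2-o(1).$$
Since $\lambda\in O_i$, inequality (1) gives
$$\limsup_n\langle L_\lambda\xi_n,\xi_n\rangle\le-\delta(1-\varepsilon^2)+2M\varepsilon<-2M\varepsilon.\tag{5}$$

On the other hand, $\pi\xi_n$ is parallel to $\pi x_n$. The second derivative of $\|\pi\cdot\|$ at $x_n$ in direction $\xi_n$ therefore vanishes, and $\varphi''(x_n)(\xi_n,\xi_n)\le\varepsilon/\|x_n\|$. Multiplying (3) by $s_n\|\pi x_n\|$ gives
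$$s_n\theta_n\varepsilon+(1-s_n)\langle\lambda_n,h''(x_n)(\xi_n,\xi_n)\rangle\ge0.$$
Hence $\liminf_n\langle L_\lambda\xi_n,\xi_n\rangle\ge-\varepsilon s/(1-s)\ge-2M\varepsilon$. This contradicts (5) and proves the claim.

*Step 3: construction of $\Sigma$.* Fix $\bar p\in\Pi$. Choose a closed subspace $X'\subseteq E^\perp$, of finite codimension in $X$, on which $\Gamma_x(0,\bar p)$ is coercive. Let $R$ be the orthogonal projection onto $X'$, and put
$$\Theta(x,p)=(x-Rx+R\Gamma(x,p),\,p).$$
As $\Gamma(0,\bar p)\in X_1$, the point $(0,\bar p)$ is fixed by $\Theta$. The derivative there is block triangular. Its diagonal blocks are identities and the coercive operator $R\Gamma_x(0,\bar p)|_{X'}$. Hence $\Theta$ has an analytic local inverse $\Theta^{-1}$.

Take an open ball $\mathcal B$ centered at $(0,\bar p)$ whose closure lies in the domain of $\Theta^{-1}$. Set
$$\mathcal W=\Theta^{-1}(\mathcal B),\qquad P=\operatorname{cl}\mathcal B\cap\big((X')^\perp\times\mathbb R^{N+2}\big).$$
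Let $\chi$ be the $X$-component of $\Theta^{-1}$, restricted to the finite-dimensional space $(X')^\perp\times\mathbb R^{N+2}$. Then:

$(*)$ If $(x_k,p_k)\in\mathcal W$ and $\Gamma(x_k,p_k)\to0$, a subsequence of $x_k$ converges to a point of $\chi(P)$.

Indeed, $(x_k-Rx_k,p_k)$ is bounded in a finite-dimensional space. So a subsequence of $\Theta(x_k,p_k)$ converges to a point of $P$, and we apply $\Theta^{-1}$.

Cover $\{0\}\times\Pi$ by finitely many such sets $\mathcal W_j$, with associated pairs $(P_j,\chi_j)$. By Step 2 and compactness, there is $\eta\in(0,1)$ such that
$$(x,p(x,\nu))\in\bigcup_j\mathcal W_j\quad\text{for every }\eta\text{-critical pair }(x,\nu).\tag{6}$$
Fix $\rho\in(0,1]$ with $\rho B_X\subseteq U$. Add the inclusion map of $E\cap\rho B_X$ to the family $(\chi_j)$. This defines $\Sigma$.

*Step 4: penalization.* Put $c=4/\varepsilon$. Choose $r>0$ so that $cr<\min\{\rho,\eta\}$ and
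$$r+\|h(x)-h(0)\|\le\eta/2\quad\text{for }\|x\|\le cr.$$
Let $\bar x$ and $a$ be as in the statement. Since $0\in\Sigma$, we may assume $\bar x\ne0$. Consider
$$\psi_k(x)=\varphi(x)+k\,d(h(x),a-K)^2,\qquad x\in\rho B_X.$$

Stegall's principle [18] says that a lower semicontinuous real function, bounded below on a nonempty closed bounded convex subset of a Hilbert space, attains its minimum after a linear perturbation of arbitrarily small norm. Let $x_k$ minimize $\psi_k+\langle\ell_k,\cdot\rangle$ on $\rho B_X$, where $\|\ell_k\|\le\|\bar x\|/k$. Comparison with $\bar x$ gives $\psi_k(x_k)\le4\|\bar x\|$. Hence
$$\|x_k\|\le c\|\bar x\|<\rho,\qquad d(h(x_k),a-K)\to0.$$
It suffices to find a subsequence converging to a point of $\Sigma$. This is clear if $x_k\in E$ infinitely often, so assume $\pi x_k\neq0$.

Let $b_k$ be the projection of $h(x_k)$ onto $a-K$, and $\nu_k=2k(h(x_k)-b_k)$. Then $\nu_k\in K^*$ and $\langle\nu_k,a-b_k\rangle=0$. The function
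$$\varphi+k\|h-b_k\|^2+\langle\ell_k,\cdot\rangle$$
is smooth near $x_k$, majorizes $\psi_k+\langle\ell_k,\cdot\rangle$, and agrees with it at $x_k$. So it has a local minimum at $x_k$. The first- and second-order conditions give $\nabla\varphi(x_k)+h'(x_k)^*\nu_k=-\ell_k$ and (3). Moreover, for large $k$,
$$|\langle\nu_k,a_0-h(0)\rangle|\le\|\nu_k\|\big(\|a_0-a\|+\|b_k-h(0)\|\big)\le\eta\|\nu_k\|.$$
Thus $(x_k,\nu_k)$ is eventually $\eta$-critical, and $\Gamma(x_k,p(x_k,\nu_k))\to0$ by (4). Now (6) and $(*)$ finish the proof. □

## 4. Applications: exact optimality conditions in vector optimization

Let $C\subseteq Y$ and $D\subseteq Z$ be closed convex cones, possibly with empty interior. For $F:X\to2^Y$ and $G:X\to2^Z$ consider
$$\text{(P)}\qquad\min F(x)\quad\text{s.t.}\quad G(x)\cap-D\ne\emptyset.$$
Let $A$ be the feasible set and $A^\circ=\{x\mid G(x)\cap-\operatorname{int}D\ne\emptyset\}$. Fix $x_0\in A$ and $y_0\in F(x_0)$.

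The pair $(x_0,y_0)$ is a *local Benson-proper solution* if, for some neighborhood $U'$ of $x_0$,
$$\operatorname{clcone}(F(U'\cap A)+C-y_0)\cap-C=\{0\}.$$
Let $Q\neq Y$ be a nonempty open cone, possibly nonconvex. The pair is a *local Q-minimal solution* if $(F(U'\cap A)-y_0)\cap-Q=\emptyset$ for some neighborhood $U'$. When discussing Q-minimality we assume $Q+C\subseteq Q$. This does not restrict $Q$, since $C=\{0\}$ is allowed.

Put $H(x)=(F(x)-y_0)\times G(x)$ and $H_+(x)=H(x)+C\times D$. Vectors of $Y\times Z$ are written $w_i=(u_i,v_i)$.

**Assumption (A).** $X$ is a Hilbert space, $Y$ and $Z$ are Euclidean spaces, $D$ is tame, and one of the following holds on an open neighborhood $U$ of $x_0$.

- **(A1)** $F=f$ and $G=g$ are single-valued and analytic, and (L) holds for $h=(f,g)$, $K=C\times D$, $a_0=(y_0,0)$.
- **(A2)** $F(x)\times G(x)=\Phi(h(x))$, where $h:U\to\mathbb R^N$ is analytic and the multifunction $\Phi$ has a compact tame graph. Condition (L) holds with $a_0=h(x_0)$ and a closed convex cone $K$ such that $H(x)\subseteq H_+(x')$ whenever $x,x'\in U$ and $h(x)\in h(x')+K$.

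In (A1), $\Lambda$ is the set of normalized Fritz John multipliers. For instance, (L) holds when $C=\mathbb R^k_+$, each objective has a Hessian of the form "coercive plus compact", the constraints have compact Hessians, and no multiplier has zero objective part.

In (A2), the inclusion is automatic for $K=\{0\}$. This case admits nonsmooth, discontinuous and set-valued data.

Under (A), take $P_j$ and $\chi_j$ from Theorem 3.1. By (T1), the compact sets
$$\mathcal G_j=\{(p,y,z)\mid p\in P_j,\ (y,z)\in H(\chi_j(p))\},\qquad\mathcal G_j^0=\{(p,y,z)\in\mathcal G_j\mid z\in-D\}$$
are tame.

**Lemma 4.1.** *Assume (A). Let $x_n\to x_0$, $(y_n,z_n)\in H(x_n)$ and $d(z_n,-D)\to0$. After passing to a subsequence, there are an index $j$ and a convergent sequence $(p_n,y_n',z_n')\in\mathcal G_j$ such that*
$$\chi_j(p_n)\to x_0,\qquad y_n'\in y_n-C,\qquad d(z_n',-D)\le d(z_n,-D),$$
*and $z_n'\in-\operatorname{int}D$ whenever $z_n\in-\operatorname{int}D$.*

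**Proof.** In case (A2), apply Theorem 3.1 with $\bar x=x_n$ and $a=h(x_n)$. We obtain $x_n'\in\Sigma$ with $x_n'\to x_0$, and $(y_n',z_n')\in H(x_n')$ with $(y_n,z_n)-(y_n',z_n')\in C\times D$.

In case (A1), let $\zeta_n$ be the projection of $z_n=g(x_n)$ onto $-D$, and put $b_n=z_n-\zeta_n+\zeta_n/n$. Then
$$b_n\to0,\qquad b_n\in z_n+D,\qquad d(b_n,-D)\le d(z_n,-D),$$
and $b_n=z_n/n$ when $z_n\in-D$. Apply Theorem 3.1 with $\bar x=x_n$ and $a=(f(x_n),b_n)$. It gives $x_n'\in\Sigma$ with $x_n'\to x_0$, $f(x_n')\in f(x_n)-C$ and $g(x_n')\in b_n-D$. Take $(y_n',z_n')=H(x_n')$.

In both cases $y_n'$ and $z_n'$ have the stated properties. Infinitely many $x_n'$ lie in one set $\chi_j(P_j)$, and $\mathcal G_j$ is compact. □

For a string $\mathbf w_{l-1}$ we shall use the separation
$$(\mathrm S_l)\qquad V^l(H,x_0,\mathbf w_{l-1})\cap\big(Y\times T^l(-D,\mathbf v_{l-1})\big)=\emptyset.$$

A *feasible arc* is a curve $(x(t),u(t),v(t))$, analytic near $0$, such that $x(0)=x_0$ and, for small $t>0$, $(u(t),v(t))\in H(x(t))$ and $v(t)\in-D$. The Taylor coefficients of $(u,v)$ violate $(\mathrm S_l)$ for every $l$.

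The next lemma goes in the reverse direction and takes the place of a constraint qualification. The linear loss of order is analogous to that in Greenberg's approximation theorem [19].

**Lemma 4.2.** *Assume (A). There is an integer $\kappa\ge2$ with the following property. If $m\ge1$ and $(\mathrm S_{\kappa m})$ fails for $\mathbf w_{\kappa m-1}$, then there are $t_n\to0^+$ and $x_n''\in A$ with $x_n''\to x_0$ and*
$$d\big(\mathbf u_m(t_n),F(x_n'')+C-y_0\big)=o(t_n^m).$$

**Proof.** By (T3), there are $\kappa\ge2$ and $c>0$ such that, for every $j$ with $\mathcal G_j^0\ne\emptyset$,
$$d((p,y,z),\mathcal G_j^0)^\kappa\le c\,d(z,-D)\quad\text{on }\mathcal G_j.\tag{7}$$
Put $l=\kappa m$. Failure of $(\mathrm S_l)$ gives $w_l$, $x_n\to x_0$, $t_n\to0^+$ and $(y_n,z_n)\in H(x_n)$ with
$$(y_n,z_n)=\mathbf w_l(t_n)+o(t_n^l),\qquad d(z_n,-D)=o(t_n^l).$$
Take $(p_n,y_n',z_n')$ from Lemma 4.1. Its limit belongs to $\mathcal G_j^0$, so (7) applies. We find $(p_n'',y_n'',z_n'')\in\mathcal G_j^0$ at distance $o(t_n^m)$ from $(p_n,y_n',z_n')$. The points $x_n''=\chi_j(p_n'')$ are feasible and tend to $x_0$. Finally,
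$$\mathbf u_m(t_n)=y_n''+(y_n-y_n')+o(t_n^m),\qquad y_n-y_n'\in C.\qquad\square$$

This $\kappa$, which does not depend on $m$, is fixed from now on.

### 4.1. Characterization of Benson-proper efficiency

The conditions in [1, Theorem 4.1] involve an auxiliary dilating cone. The following criterion uses only the given cones.

**Theorem 4.1.** *Assume (A) and let $C$ be pointed. Then $(x_0,y_0)$ is a local Benson-proper solution if and only if, for every $m\ge1$, $(\mathrm S_{\kappa m})$ holds for all strings in which $u_0,\dots,u_m$ are not all zero and the first nonzero one belongs to $-C$.*

**Proof.** Suppose $(\mathrm S_{\kappa m})$ fails for such a string, with first nonzero vector $u_k$. Dividing the estimate of Lemma 4.2 by $t_n^k$ shows that
$$u_k\in\operatorname{clcone}(F(U'\cap A)+C-y_0)$$
for every neighborhood $U'$ of $x_0$. So the pair is not locally Benson-proper.

Conversely, suppose the pair is not locally Benson-proper. There are $x_n\to x_0$, $(y_n,z_n)\in H(x_n)$ with $z_n\in-D$, $c_n\in C$, $\tau_n>0$ and unit vectors $e_n\in-C$ such that $\tau_n(y_n+c_n)-e_n\to0$. Lemma 4.1 yields a convergent sequence $(p_n,y_n',z_n')\in\mathcal G_j^0$ with $\chi_j(p_n)\to x_0$ and
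$$\tau_ny_n'=k_n+o(1),\qquad k_n\in e_n-C\subseteq -C.$$
As $C$ is closed and pointed and $\dim Y<\infty$, some $c^*$ satisfies $\langle c^*,\cdot\rangle\ge\|\cdot\|$ on $C$. Hence $\|c^*\|\|k_n\|\ge1$. So $y_n'\ne0$ eventually, and along a subsequence $y_n'/\|y_n'\|\to e\in-C$.

Apply (T2) to the tame set
$$\{(p,y,z,y/\|y\|)\mid(p,y,z)\in\mathcal G_j^0,\ y\ne0\}$$
at the limit just obtained, and put $x(t)=\chi_j(p(t))$. We get a feasible arc with $u(t)/\|u(t)\|\to e$. The first nonzero Taylor coefficient of $u$ is a positive multiple of $e$. Thus the stated condition fails for large $m$. □

### 4.2. Characterizations of Q-minimal solutions

For a string $\mathbf w_{m-1}$ consider
$$(\mathrm N_m)\qquad V^m(H,x_0,\mathbf w_{m-1})\cap\big(I^m(-Q,\mathbf u_{m-1})\times I^m(-D,\mathbf v_{m-1})\big)=\emptyset.$$
We say that **(CQ)** holds if every $(x,y)\in\operatorname{gr}F$ with $x\in A$ near $x_0$ is a limit of points of $\operatorname{gr}F\cap(A^\circ\times Y)$.

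**Theorem 4.2.**

(i) *For arbitrary normed spaces and arbitrary $F$ and $G$, a local Q-minimal solution satisfies $(\mathrm N_m)$ for all $m\ge1$ and all strings. This remains true with $H_+$ in place of $H$.*

(ii) *Assume (A) and let $Q$ be tame. The following are equivalent.*

- (a) *$(x_0,y_0)$ is a local Q-minimal solution.*
- (b) *For every $m\ge1$, $(\mathrm S_{\kappa m})$ holds for all strings with $u_m\in I^m(-Q,\mathbf u_{m-1})$.*
- (c) *No feasible arc has $u(t)\in-Q$ for all small $t>0$.*

(iii) *Assume (A) and let $Q$ be tame. Then $(\mathrm N_m)$ holds for all $m$ and all strings if and only if*
$$(F(U'\cap A^\circ)-y_0)\cap-Q=\emptyset\quad\text{for some neighborhood }U'\text{ of }x_0.\tag{8}$$
*Under (CQ), this is equivalent to (a).*

**Proof.** (i) A point of the intersection in $(\mathrm N_m)$, formed with $H_+$, gives $x_n\to x_0$, $t_n\to0^+$ and points $\mathbf w_m(t_n)+o(t_n^m)\in H_+(x_n)$. For large $n$ these points lie in $-(Q\times\operatorname{int}D)$. This set is stable under subtraction of elements of $C\times D$, so $H(x_n)$ meets it. Hence (8) fails, and so does local Q-minimality. The statement for $H$ follows from $H\subseteq H_+$.

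(ii) If (b) fails, Lemma 4.2 shows that $F(x_n'')+C-y_0$ meets $-Q$ for feasible points $x_n''\to x_0$. Since $Q+C\subseteq Q$, (a) fails.

If (c) fails, Proposition 2.2 shows that the Taylor coefficients of the arc violate (b) for large $m$.

If (a) fails, Lemma 4.1 gives a convergent sequence $(p_n,y_n',z_n')$ in the tame set $\{(p,y,z)\in\mathcal G_j^0\mid y\in-Q\}$, with $\chi_j(p_n)\to x_0$. Applying (T2) at its limit and setting $x(t)=\chi_j(p(t))$, we obtain an arc violating (c).

(iii) The proof of (i) shows that (8) implies every $(\mathrm N_m)$. Suppose (8) fails. The last argument of (ii), applied to $\{(p,y,z)\in\mathcal G_j\mid y\in-Q,\ z\in-\operatorname{int}D\}$, gives a feasible arc with
$$u(t)\in-Q,\qquad v(t)\in-\operatorname{int}D\qquad\text{for small }t>0.\tag{9}$$
By Proposition 2.2, its Taylor coefficients violate $(\mathrm N_m)$ for large $m$. Finally, (CQ) and the openness of $Q$ make (8) equivalent to (a). □

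**Remark 4.1.** The excluded set in (i) cannot be enlarged. Let $w_0=(0,z_0)$ with $z_0\in-D$, and let $w_m$ lie outside that set. There are $t_n\to0^+$ and points $b_n=\mathbf w_m(t_n)+o(t_n^m)$ outside $-(Q\times D)$. On $X=\mathbb R$ put $H(0)=\{w_0\}$, $H(1/n)=\{b_n\}$, and $H(x)=\emptyset$ elsewhere. Then $x_0=0$ gives a Q-minimal solution, and $w_m\in V^m(H,0,\mathbf w_{m-1})$.

We now compare with [1]. Let $\operatorname{int}D\neq\emptyset$, $z_0\in G(x_0)\cap-D$ and $w_0=(0,z_0)$. Put $\Omega_1=Q\times D(z_0)$ and $\Omega_i=Q(u_1)\times D(z_0)$ for $i\ge2$. The conclusion of [1, Theorem 4.4] reads as follows.

**(AKT)** If $w_i\in V^i(H,x_0,\mathbf w_{i-1})\cap-\operatorname{bd}\Omega_i$ for $1\le i<m$, then $V^m(H,x_0,\mathbf w_{m-1})\cap-\operatorname{int}\Omega_m=\emptyset$.

It is stated there for $m\le2$ in general, and for all $m$ when $Q$ is convex. The argument given there needs $Q$ to be convex already for $m=2$. It also needs the intermediate directions to lie in the radial cones of Proposition 2.1, and not merely in their closures. With these provisos, (AKT) is a special case of Theorem 4.2(i). Without them it can fail, as Example 4.1 shows. In the polyhedral case they are automatic, and we obtain a full converse.

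**Theorem 4.3.** *Assume (A1) and (CQ). Let $Q$ be the interior of a polyhedral convex cone, and let $D$ be polyhedral with nonempty interior. Then $(x_0,y_0)$ is a local Q-minimal solution if and only if (AKT) holds for all $m\ge1$. The same is true with $H_+$ in place of $H$.*

**Proof.** For $u_1\in-\operatorname{cl}Q$, the cones $\operatorname{cone}(\operatorname{cl}Q+u_1)$ and $D(z_0)$ are closed. Necessity therefore follows from Proposition 2.1 and Theorem 4.2(i).

Suppose the pair is not a local Q-minimal solution. By (CQ), (8) fails, so there is an arc satisfying (9). Put $w(t)=(u(t),v(t))$; by continuity, $w(0)=w_0$. Write
$$\operatorname{cl}\Omega_1=\{w\mid\ell_j(w)\ge0,\ j=1,\dots,J\},$$
where each $\ell_j$ is a nonzero linear functional depending on only one of the factors $Y$, $Z$. Since $Q\ne Y$, we have $J\ge1$.

By (9), $w_0-w(t)\in\operatorname{int}\Omega_1$ for small $t>0$. Thus
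$$\ell_j(w_0-w(t))=\sum_{k\ge k_j}c_{jk}t^k,\qquad k_j\ge1,\quad c_{jk_j}>0.$$
Let $m=\max_jk_j$, and reparametrize the arc by $t\mapsto t/(1-bt)$. The coefficient of $t^i$ in this series stays zero for $i<k_j$. For $i\ge k_j$ it becomes
$$\sum_{k=k_j}^ic_{jk}\binom{i-1}{k-1}b^{i-k}.$$
Fix $b$ so large that these numbers are positive for all $j$ and all $k_j\le i\le m$. The new Taylor coefficients $w_i$ belong to $V^i(H,x_0,\mathbf w_{i-1})$ and satisfy
$$-w_i\in\operatorname{cl}\Omega_1\quad(1\le i<m),\qquad-w_m\in\operatorname{int}\Omega_1.$$
If $m=1$, this violates (AKT).

Let $m\ge2$ and choose $j$ with $k_j=m$. Then $\ell_j$ vanishes at $w_1,\dots,w_{m-1}$. As it depends on one factor only, it also vanishes at $(u_1,0)$. So it is nonnegative on every $\Omega_i$. Moreover, $\operatorname{cl}\Omega_1\subseteq\operatorname{cl}\Omega_i$, because $-u_1\in\operatorname{cl}Q$. It follows that $-w_i\in\operatorname{bd}\Omega_i$ for $1\le i<m$ and, by convexity, $-w_m\in\operatorname{int}\Omega_m$. Hence (AKT) fails for $H$, and therefore also for $H_+$. □

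This also gives a converse for the separations in [1, Theorem 4.1(ii)].

**Corollary 4.4.** *Assume (A1) and (CQ). Let $C\ne\{0\}$ be pointed and $D$ polyhedral with nonempty interior. Then $(x_0,y_0)$ is locally Benson-proper if and only if there is a pointed polyhedral convex cone $S$, with $C\setminus\{0\}\subseteq\operatorname{int}S$, such that (AKT) holds for all $m$ with $H_+$ and $Q=\operatorname{int}S$.*

**Proof.** By Theorem 4.3, it suffices to show that Benson properness is equivalent to $(\operatorname{int}S)$-minimality for some such $S$. We recall the standard argument. Put $\mathcal K=\operatorname{clcone}(F(U'\cap A)+C-y_0)$.

If $\mathcal K\cap-C=\{0\}$, a compact base of $C$ lies in the interior of a polytope disjoint from $-\mathcal K$. The cone generated by this polytope is a suitable $S$. Conversely, if $F(U'\cap A)-y_0$ misses $-\operatorname{int}S$, then so does $\mathcal K$. Hence $\mathcal K\cap-C=\{0\}$. □

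In the following examples there are no constraints ($Z=\{0\}$), and $x_0=0$, $y_0=0$.

**Example 4.1** (Radial Cones Are Inadequate in General).

(a) Let $Q=\{y\in\mathbb R^2\mid y_1y_2>0\}$ and $f(x)=(-x^2,x^4)$ on $\mathbb R$. The origin is Q-minimal. Taking $x^2=t-t^2$ gives $u_1=(-1,0)\in-\operatorname{bd}Q$ and $u_2=(1,1)$. Since
$$-u_2=\tfrac12\big((-1,-2)+u_1\big)\in\operatorname{int}Q(u_1),$$
(AKT) fails for $m=2$.

(b) Let $Q=\{y\in\mathbb R^3\mid y_1>0,\ y_1y_3>y_2^2\}$, which is convex, and $f(x)=-(x,x^2,\alpha x^3)$. For $\alpha=1$ the origin is Q-minimal. Yet $x=t$ gives
$$-u_1=(1,0,0)\in\operatorname{bd}Q,\quad -u_2=(0,1,0)\in\operatorname{bd}Q(u_1),\quad -u_3=(0,0,1)\in\operatorname{int}Q(u_1),$$
so (AKT) fails for $m=3$.

For $\alpha=2$ the origin is not locally Q-minimal, and $(\mathrm N_3)$ detects this along $x=t$. However, all instances of (AKT) covered by Proposition 2.1 hold. Indeed, a coefficient with nonzero third coordinate is always preceded by one of the form $-(b,a^2,0)$ with $a\ne0$, which is not in $-\operatorname{cone}(\operatorname{cl}Q+u_1)$. So Theorem 4.2(i) is strictly stronger than those instances.

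When $q=1$, condition (L) fails exactly when, for some multiplier, the Hessian form on $\ker h'(x_0)$ is nonnegative and not Legendre. Every such form occurs in a counterexample.

**Example 4.2** (Condition (L) Is Sharp in Corank One). Let $T$ be any nonnegative bounded self-adjoint operator on a Hilbert space $X_0$ that is not Legendre. Put $\delta_k=4^{-k}/k^2$. Since $T$ is coercive on no closed subspace of finite codimension, we can choose inductively an orthonormal sequence $(e_k)$ with $\langle Te_k,e_k\rangle<\delta_k/k^2$.

On $X=\mathbb R\times X_0$ define the continuous polynomial map
$$f(s,\xi)=\Big(-s,\ \tfrac12\langle T\xi,\xi\rangle+\sum_{k\ge1}\big((s-1/k)^2-\delta_k\big)\langle\xi,e_k\rangle^4\Big).$$
Take $C=\mathbb R_+^2$ and $Q=\operatorname{int}C$. Then $q=1$, $\Lambda=\{(0,1)\}$, and the Hessian on $\ker f'(0)=X_0$ is $T$. Both components of $f(1/k,e_k/k)$ are negative, so the origin is not locally Q-minimal.

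For $s>0$, the $k$-th summand can be negative only if $k>1/(2s)$. Hence
$$f_2(s,\xi)\ge-2^{-1/s}\qquad(s>0,\ \|\xi\|\le1).$$
A violation of $(\mathrm N_m)$ would give $t_n\to0^+$ and $(s_n,\xi_n)\to0$ with $0<s_n=O(t_n)$ and $f_2(s_n,\xi_n)\le-\varepsilon t_n^m$ for some $\varepsilon>0$. This is impossible. Thus all $(\mathrm N_m)$ hold. So do (AKT) for $H$ and conditions (b) and (c) of Theorem 4.2, although the origin is not a solution.

The same argument applied to $f(s)=(-s,-e^{-1/s^2})$, with $f(0)=0$, shows that analyticity cannot be replaced by $C^\infty$ smoothness. Applied to $f(s)=(-s,-s^k)$, it shows that $(\mathrm N_m)$ holds for all $m<k$ at a point which is not a solution. Hence no fixed finite order suffices for all problems satisfying (A).

## References

[1] N.L.H. Anh, P.Q. Khanh, L.T. Tung, Variational sets: calculus and applications to optimality conditions in nonsmooth vector optimization, manuscript. Statement numbers refer to this version.

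[2] P.Q. Khanh, N.D. Tuan, Variational sets of multivalued mappings and a unified study of optimality conditions, J. Optim. Theory Appl. 139 (2008).

[3] N.L.H. Anh, P.Q. Khanh, Higher-order optimality conditions in set-valued optimization using radial sets and radial derivatives, J. Global Optim. 56 (2013) 519–536.

[4] P.Q. Khanh, N.M. Tung, Second-order conditions for open-cone minimizers and firm minimizers in set-valued optimization subject to mixed constraints, J. Optim. Theory Appl. 171 (2016) 45–69.

[5] H. Kawasaki, An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems, Math. Program. 41 (1988) 73–96.

[6] P.Q. Khanh, N.M. Tung, Higher-order Karush–Kuhn–Tucker conditions in nonsmooth optimization, SIAM J. Optim. 28 (2018) 820–848.

[7] N.X.D. Bao, P.Q. Khanh, N.M. Tung, Quasi-contingent derivatives and studies of higher-orders in nonsmooth optimization, J. Global Optim. 84 (2022) 205–228.

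[8] J.-P. Penot, Higher-order optimality conditions and higher-order tangent sets, SIAM J. Optim. 27 (2017) 2508–2527.

[9] V.V. Gorokhovik, High order tangent vectors to sets with applications to constrained optimization problems, arXiv:2208.05235.

[10] T.-S. Pham, Local minimizers of semi-algebraic functions from the viewpoint of tangencies, SIAM J. Optim. 30 (2020); arXiv:1901.01698.

[11] L. Simon, Asymptotics for a class of non-linear evolution equations, with applications to geometric problems, Ann. of Math. 118 (1983) 525–571.

[12] A.A. Agrachev, A.V. Sarychev, Sub-Riemannian metrics: minimality of abnormal geodesics versus subanalyticity, ESAIM Control Optim. Calc. Var. 4 (1999) 377–403.

[13] A. Agrachev, J.-P. Gauthier, On the subanalyticity of Carnot–Caratheodory distances, Ann. Inst. H. Poincaré Anal. Non Linéaire 18 (2001) 359–382.

[14] A.V. Arutyunov, Optimality Conditions: Abnormal and Degenerate Problems, Kluwer, Dordrecht, 2000.

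[15] E. Bierstone, P.D. Milman, Semianalytic and subanalytic sets, Publ. Math. IHÉS 67 (1988) 5–42.

[16] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.

[17] K.-H. Hoffmann, H.J. Kornstaedt, Higher-order necessary conditions in abstract mathematical programming, J. Optim. Theory Appl. 26 (1978) 533–568.

[18] C. Stegall, Optimization of functions on certain subsets of Banach spaces, Math. Ann. 236 (1978) 171–176.

[19] M.J. Greenberg, Rational points in Henselian discrete valuation rings, Publ. Math. IHÉS 31 (1966) 59–64.
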